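# Almost every $n$-state automaton can be detected with $n+o(n)$ membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given an $n$-state deterministic finite automaton and a black box known to contain an automaton with at most $n$ states. The detection problem is to decide, by membership queries, whether the two accept the same language. At least $n$ queries are necessary, one for each state. Over $k$ letters, the standard detectors ask of the order of $kn\log n$ queries on a typical automaton.

We show that the trivial lower bound is the true answer. For $k\ge3$, almost every $n$-state automaton can be detected with exactly $n$ queries. For $k=2$, $n+O(\log^3 n)$ queries suffice. If the box may have a fixed number $\Delta$ of extra states, the answer is $nk^\Delta$ up to an additive polylogarithmic term. The reason is that two strings can verify essentially all transitions at once. These strings are exponentially long, but have straight-line programs of polynomial size.

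## 1 Introduction

An equivalence query tells a learner when to stop, and supplies a counterexample when it must go on. Tani [16] separated these two roles and observed that the first can sometimes be left to membership queries. He called a class *detectable* if membership queries can decide whether an unknown member of the class equals a given one. He proved that the class $n$-DFA, of languages whose minimum automaton has $n$ states, is detectable in polynomial time. His detector replays Angluin's learning algorithm [1] on the given automaton and compares every answer with the black box. We ask whether confirming an automaton is really as expensive as learning it.

Over $k$ letters, Angluin's observation table has more than $(k-1)n$ rows none of which is a prefix of another, and at least $\log_2 n$ columns. So Tani's detector always asks at least $(k-1)n\log_2 n$ queries on a correct box. Vasilevskii [18] and Chow [8] gave test suites with $O(k^{\Delta+1}n^2)$ strings for boxes with up to $\Delta$ extra states. Trakhtenbrot and Barzdin [17] showed that the states of a typical automaton are easily told apart, and for such automata these suites shrink to $O(k^{\Delta+1}n\log n)$ strings. We know of no better bound for typical automata. The order $n\log n$ also looks natural, since it takes $(k-1+o(1))n\log_2 n$ bits to describe a member of $n$-DFA. The least number of queries needed for detection is the teaching dimension of Goldman and Kearns [10] and of Shinohara and Miyano [14]. Lee, Servedio and Wan [11] studied its average for DNF formulas.

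In this paper we determine this number for almost all automata. It is exactly $n$ over every fixed alphabet with at least three letters, and $n+O(\log^3n)$ over two letters. With $\Delta$ extra states it is $(1+o(1))nk^\Delta$. Thus the transitions cost essentially nothing to check, and the first role of an equivalence query costs a vanishing fraction of the membership queries needed for identification.

The proof moves logarithmically many tokens around the automaton and builds a commutator from their journeys. An automaton of the permitted size can notice this commutator only if it tracks a token through every transition. The use of commutators to single out one simple group goes back to Maurer and Rhodes [13]. The closest earlier use we know is Lubotzky's construction of words with prescribed values [12]. Here the letters are not permutations and the competing automata are arbitrary. Section 3 handles the competitors with the help of a lemma of Babai [3]. Section 4 finds the required group inside a random automaton, and Section 5 constructs the tests.

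## 2 Preliminaries

### 2.1 Automata

We fix an alphabet $\Sigma$ of $k\ge2$ letters, including $a$ and $b$, and an integer $\Delta\ge0$. Implied constants may depend on $k$ and $\Delta$. The empty string is $\varepsilon$, and logarithms are binary unless a base is shown.

A *diagram* is a finite set of states with one transition for each state and letter. We write $xw$ for the state reached from $x$ by the string $w$, and compose maps from left to right. A set of states is *closed* if no transition leaves it. An *automaton* is a diagram with an initial state and a *label*, accepting or rejecting, on each state.

We write $x\approx y$ if $xs=ys$ for every letter $s$. Distinct states with this property are *twins*. The $\approx$-classes $[x]$ of a diagram $G$ form a diagram $\bar G$ with $[x]s=[xs]$. A closed set $Q'$ of states of another diagram *covers* $\bar G$ if there is a surjection $\pi:Q'\to\bar G$ with $\pi(qs)=\pi(q)s$ for all $q\in Q'$ and $s\in\Sigma$.

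A *straight-line program* is a list of strings, each of which is a letter or the concatenation of two earlier ones. Its size is the length of the list, and it describes its last string. An automaton can be evaluated on such a string in time polynomial in the sizes of the automaton and the program.

### 2.2 Detectability

**Definition.** Let $L\in n$-DFA. A set of strings is a *$\Delta$-test set* for $L$ if every automaton with at most $n+\Delta$ states that agrees with $L$ on these strings accepts $L$. The least size of such a set is $\mathrm{td}_\Delta(L)$.

The queries that a deterministic detector asks of a correct box must form a test set, so adaptivity does not help. The following bound uses the usual combination lock (compare [18]).

**Proposition 2.1** *Every $L\in n$-DFA satisfies $\mathrm{td}_\Delta(L)\ge nk^\Delta$.*

**Proof.** Take a state $u$ of the minimum automaton and a string $z=z_1\cdots z_\Delta$. If $\Delta=0$, change the label of $u$. Otherwise add a copy $c_i$ of the state $uz_1\cdots z_i$ for each $i$, redirect the transitions so that $z$ leads from $u$ through $c_1,\dots,c_\Delta$, and change the label of $c_\Delta$. The new language differs from $L$, but only on strings $wz$ such that $w$ leads to $u$ in the minimum automaton. These $nk^\Delta$ sets of strings are disjoint, and a test set must meet each of them. □

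Our main result is the following.

**Theorem 2.2** *All but a fraction $n^{-1/2+o(1)}$ of the languages $L\in n$-DFA satisfy*
$$nk^\Delta\le \mathrm{td}_\Delta(L)\le nk^\Delta+O(\log^{\Delta+3}n),$$
*and, if $k\ge3$,*
$$\mathrm{td}_0(L)=n .$$
*The test strings can be chosen to have straight-line programs of size $n^{O(1)}$.*

## 3 Verifying transitions with two strings

This section is deterministic. We introduce a property of diagrams, and show that two strings verify any diagram that has it.

### 3.1 Flexible diagrams

**Definition.** A strongly connected diagram $G$ is *$(m,\ell)$-flexible* if there are sets $K\subseteq\Omega\subseteq G$, a state $\kappa\in K$ and a finite set $\mathcal H$ of strings such that $r=|K|$ satisfies $\max\{8,2+\log m\}<r\le m$ and the following hold.

- **(F1)** Every map from at most $2r$ states of $\Omega$ into $\Omega$ is induced by a string. Moreover, $\Omega$ has $r$-element subsets $K_0,\dots,K_m$, any two of which share at most one state.
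- **(F2)** For every $u\in G$ and every $z$ with $|z|\le\ell$, there is an $h$ with $\kappa h=u$ and $h,hz\in\mathcal H$.
- **(F3)** For all $h,h'\in\mathcal H$ with $\kappa h\not\approx\kappa h'$, there is a $w$ such that $hw$ and $h'w$ both permute $K$ and $\kappa hw\ne\kappa h'w$.

One may think of a token on each state of $K$. The token on $\kappa$ is marked, and the others are its *escorts*. By (F2) the marked token can be sent along any short path. By (F3) two such journeys can be completed by the same string without forgetting that they ended at different places.

### 3.2 Two strings verify a flexible diagram

**Theorem 3.1** *Let $G$ be $(m,\ell)$-flexible, and suppose that $d=m-|\bar G|$ satisfies $0\le d<|\bar G|$ and $2d<\ell$. For any distinct $\kappa^+,\kappa^-\in K$ there are strings $e,g$ with $\kappa^+e=\kappa^+$ and $\kappa^+eg=\kappa^-$ that have the following property. If $q$ is a state of any diagram with at most $m$ states and $qeg\ne qe$, then the states reachable from $qe$ cover $\bar G$.*

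In particular, if $G$ has no twins, it is the only diagram with at most $|G|$ states, up to isomorphism, on which $e$ and $eg$ act differently.

We use the following case of Babai's Unaffected Stabilizers Lemma [3].

**Lemma 3.2** *Let $H$ be a permutation group on at most $m$ points, and let $\varphi:H\to\mathrm{Sym}(r)$ be a surjective homomorphism, where $r>\max\{8,2+\log m\}$. Then the stabilizer $H_q$ of some point $q$ satisfies $\varphi(H_q)\not\supseteq\mathrm{Alt}(r)$.*

**Proof of Theorem 3.1.**

*Step 1: a set of strings permuting $K$.* By (F1), choose a string $f_i$ mapping $K$ onto $K_i$ for each $i$. For each pair $i\ne j$ make the following choices, again by (F1).

- Choose $x\in K_i$ with $K_i\cap K_j\subseteq\{x\}$, and a string $w_0$ mapping each of $K_i$ and $K_j$ onto $K$.
- For every transposition $\tau$ of $K$ fixing $xw_0$, choose a string $w_\tau$ that acts as $w_0$ on $K_j$, and as $w_0$ followed by $\tau$ on $K_i$.

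Let $W=\{v_1,\dots,v_s\}$ consist of all the strings $f_iw_0,f_jw_0,f_iw_\tau,f_jw_\tau$, one pair $hw,h'w$ for each instance of (F3), and a string inducing each transposition of $K$. Every member of $W$ permutes $K$.

*Step 2: the string $e$.* Put
$$e_0=\varepsilon,\qquad e_{i+1}=(e_iv_1e_iv_2\cdots e_iv_se_i)^{m!},\qquad e=e_m .$$
Then $e$ fixes $K$ pointwise. Let $Q$ be any diagram with at most $m$ states. Every $e_i$ acts idempotently on $Q$, and $Qe_{i+1}\subseteq Qe_i$. So $Qe_{i+1}=Qe_i$ for some $i<m$. The maps $v_je_i$ send $Qe_i$ into itself and their product is onto, so each of them permutes $Qe_i$. It follows that $e_{i+1}$, and hence every later string, acts on $Q$ as $e_i$ does. Thus, in every such diagram, the strings $ve$ with $v\in W$ permute $Qe$.

*Step 3: the string $g$.* Consider all orbits $O\subseteq Qe$ of these permutations, in all the finitely many diagrams $Q$ with at most $m$ states. The strings $ve$ generate a finite group
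$$\Gamma\le\mathrm{Sym}(K)\times\prod_O\mathrm{Sym}(O),$$
and every element of $\Gamma$ is induced by a concatenation of them. The first projection $\varphi:\Gamma\to\mathrm{Sym}(K)$ is onto.

Let $N_O$ be the kernel of the action of $\Gamma$ on $O$. The normal subgroup $\varphi(N_O)$ is trivial or contains $\mathrm{Alt}(K)$. Call $O$ *linked* in the first case and *unlinked* in the second.

If the images of two normal subgroups both contain $\mathrm{Alt}(K)$, then so does the image of their intersection. Indeed, the intersection contains their commutators, and $\mathrm{Alt}(K)$ is perfect. Hence some element of $\Gamma$ takes $\kappa^+$ to $\kappa^-$ and is trivial on all unlinked orbits. Let $g$ be a string inducing it.

Now suppose $qeg\ne qe$. The orbit $O$ of $qe$ is then linked, so $\varphi$ factors through the transitive group $H$ induced on $O$. By Lemma 3.2, some $q_1\in O$ has $\varphi(H_{q_1})\ne\mathrm{Sym}(K)$.

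*Step 4: the state $q_1$ tracks one token.* Two of the $m+1$ states $q_1f_i$ coincide, say $q_1f_i=q_1f_j$. For this pair, let $\rho$ and $\rho'$ be the permutations of $K$ induced by $f_iw_0$ and $f_jw_0$. We have $q_1f_iwe=q_1f_jwe$ for $w=w_0$ and for every $w=w_\tau$. So $\varphi(H_{q_1})$ contains $\rho\rho'^{-1}$ and $\rho\tau\rho'^{-1}$, and therefore $\rho\tau\rho^{-1}$.

These transpositions generate the stabilizer of a point of $K$. That is a maximal subgroup of $\mathrm{Sym}(K)$, so it equals $\varphi(H_{q_1})$. Replacing $q_1$ by another point of $O$, we may assume that the point of $K$ is $\kappa$. Then, for $v,v'\in W$,
$$q_1ve=q_1v'e\quad\Longrightarrow\quad\kappa v=\kappa v'. \tag{1}$$

*Step 5: the covering.* Put $Q_1=\{q_1h:h\in\mathcal H\}$ and $\pi(q_1h)=[\kappa h]$. By (F3) and (1), $\pi$ is well defined. By (F2) it maps $Q_1$ onto $\bar G$. Let $U$ be the set of states of $Q_1$ that are alone in their fibre. Since $|Q_1|\le|\bar G|+d$, the set $U$ is nonempty and $|Q_1\setminus U|\le2d$.

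Let $p\in U$ and $|z|\le\ell$. Apply (F2) to $z$ and a state of the class $\pi(p)$. The resulting $h$ has $\pi(q_1h)=\pi(p)$, so $q_1h=p$. Therefore
$$pz\in Q_1\quad\text{and}\quad\pi(pz)=\pi(p)z. \tag{2}$$
No state has distance exactly $\ell$ from $U$, since a shortest path to it would contain $\ell>2d$ states of $Q_1\setminus U$. So every state reachable from $U$ is $pz$ for some $p\in U$ and $|z|<\ell$. By (2), $\pi$ is defined on all these states and commutes with the letters.

Finally, by (F2) and (F3), every $h\in\mathcal H$ is a prefix of a member of $W$. So the orbit $O$, and with it $qe$, is reachable from $U$. The restriction of $\pi$ to the states reachable from $qe$ is onto because $G$ is strongly connected. □

### 3.3 The two strings have short descriptions

**Proposition 3.3** *For large $m$, the strings $e$ and $g$ can be chosen to have straight-line programs of size polynomial in $m$ and the total length of $W$.*

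We use two published results.

- Babai [2] gives a random sequence of multiplications and inversions, applied to a list of generators, whose result is uniform in the generated group up to a factor $1\pm\eta$. The sequence depends only on the number of generators, on $\eta$, and on a bound for the order of the group. Its length is polynomial in the number of generators, $\log(1/\eta)$ and the logarithm of the bound.
- By Babai, Pálfy and Saxl [4], a fraction $\Omega(1/\log|T|)$ of the elements of any finite simple group $T$ have order prime to $3$.

**Proof.** For $e$, use repeated squaring. Inverses in $\Gamma$ are powers with exponent $m!-1$, so they are also cheap.

Call a list of elements of $\Gamma$ *adequate* if, for each unlinked $O$, it induces on $K$ and $O$ a direct product $\mathrm{Alt}(K)\times H_O$. The Schreier generators of $\varphi^{-1}(\mathrm{Alt}(K))$ form an adequate list. We show that polynomially many operations turn an adequate list into an adequate list of length $m^6$ in which every nontrivial $H_O$ has become strictly smaller. After at most $\log m!$ rounds all $H_O$ are trivial. A product of at most $r$ members of the last list then takes $\kappa^+$ to $\kappa^-$ and serves as $g$.

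Let $\nu$ be the largest divisor of $m!$ prime to $3$. Choose a uniformly random $3$-cycle $c$ of $K$. Every $3$-cycle is a commutator of two $3$-cycles, so we can write $c=[\dots[[c_1,c_2],c_3],\dots,c_{m^3}]$ with $3$-cycles $c_i$. Draw independent elements $x_i$ by Babai's method with $\eta=m^{-7}$, conditioned on $\varphi(x_i)=c_i^\nu$. Let $y$ be the same iterated commutator of the elements $x_i^\nu$. Since $\nu^2\equiv1\pmod 3$, we have $\varphi(y)=c$.

Fix an unlinked $O$. If $H_O$ is nontrivial, fix a simple quotient $T$ of it. Each $x_i^\nu$ is trivial in $T$ with probability $\Omega(1/(m\log m))$. So $y$ is trivial in $T$ except with probability $\exp(-\Omega(m^2/\log m))$.

Next, let $\Lambda$ be a subgroup of $\mathrm{Alt}(K)\times H_O$ that does not contain $\mathrm{Alt}(K)\times1$. For a fixed second coordinate, the first coordinates occurring in $\Lambda$ lie in one coset of a proper subgroup of $\mathrm{Alt}(K)$. Such a coset misses some $3$-cycle. Up to total variation $O(m^{-4})$, the action of $y$ on $O$ is independent of $c$. Hence $y$ falls outside $\Lambda$ with probability at least $m^{-3}$.

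There are $2^{O(m\log m)}$ orbits $O$, each with $2^{O(m^2\log^2m)}$ subgroups $\Lambda$. By a union bound, $m^6$ independent copies of $y$ form the required list with positive probability. □

## 4 Random automata

Let $A$ be an automaton on the states $1,\dots,N$, with initial state $1$, whose transitions and labels are independent and uniform. We say that an event holds *typically* if it fails with probability at most $N^{-1+o(1)}$. Put
$$\lambda=\log N,\quad r=\lceil\lambda\rceil+4,\quad D=\lceil6\log_k\lambda\rceil,\quad t=2\lceil50\log_k\lambda\rceil,\quad F=\lceil\lambda^{14}\rceil,\quad M=F^3 .$$

A set $X$ of states is *free* if the states $xz$ are distinct for distinct pairs $(x,z)$ with $x\in X$ and $|z|\le D$. A set is free exactly when its subsets of size at most two are free. Let $\Omega_0$ be the set of states with at least $F$ preimages under $a^M$.

The *exploration from $X$* examines, in breadth-first order, the transitions leaving the states at distance less than $2t$ from $X$. A transition is a *collision* if its head lies in $X$ or is the head of an earlier transition. The other examined transitions form a forest rooted at $X$.

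### 4.1 Basic properties

Facts like those in the next lemma are standard (see [17, 7]). We prove them because we need the error probability.

**Lemma 4.1** *Typically the following hold.*

1. *Every state has at most $\lambda$ incoming transitions, and $a$ fixes at most $\lambda$ states. At most $2\lambda$ states have a twin, and none does if $k\ge3$.*
2. *For all strings $v\ne v'$ of length at most $M$ and all states $y$, each of the equations $xv=y$ and $xv=xv'$ has at most $M^4$ solutions $x$.*
3. *$|\Omega_0|\ge N/(2M^4)$.*
4. *The exploration from any set $X$ of one or two states has at most $|X|$ collisions. At most $N/(4M^4)$ singletons are not free.*
5. *Every finite distance is $O(\lambda)$. There is a unique closed strongly connected set $G$. It has more than $N/2$ states, and only $O(\lambda)$ accessible states lie outside it.*

**Proof.** 1) The first two claims are binomial tail bounds. The tuple of successors of a state repeats that of a smaller state with conditional probability at most $N^{1-k}$. So there are typically at most $\lambda$ repetitions, and none if $k\ge3$.

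2) Fix an equation, and let $Z$ be its number of solutions. Choose $M$ independent uniform states, and expose in turn the walks from them along the strings of the equation. Regard $y$ as already seen. A chosen state can be a solution only if it, or a head newly exposed on its walks, has been seen before. This has conditional probability at most $9M^3/N$. Hence $\mathbb E(Z/N)^M\le(9M^3/N)^M$, and $\Pr[Z>M^4]\le(9/M)^M$. There are only $O(Nk^{2M})$ equations.

3) For some $i<M$, the image $Y$ of $a^i$ satisfies $|Y|-|Ya|\le N/M$. On $Y$, the letter $a$ then differs from a permutation of $Y$ in at most $N/M$ places. A set of size $j$ with this property exists with probability at most
$$\binom Nj\, j!\,N^{2N/M}N^{-j}\le\exp\Bigl(-\frac{j(j-1)}{2N}+\frac{2N\ln N}{F^3}\Bigr).$$
This is superpolynomially small for $j\ge N/(2F)$. So the image of $a^M$ typically has fewer than $N/(2F)$ states, and then at least $N/2$ states are mapped into $\Omega_0$. Now apply 2).

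4) An exploration examines $N^{o(1)}$ transitions, each of which is a collision with conditional probability $N^{-1+o(1)}$. So it has more than $|X|$ collisions with probability at most $N^{-|X|-1+o(1)}$. Take a union bound over $X$. The expected number of singletons that are not free is $N^{o(1)}$, so Markov's inequality gives the second claim.

5) Run a complete breadth-first search from a state $x$, reading the heads from an infinite sequence of independent uniform states. Let $Y(j)$ count the distinct states among $x$ and the first $j$ terms. The sizes $s_i$ of the balls around $x$ satisfy $s_{i+1}=Y(ks_i)$, and $\mathbb EY(j)\ge N(1-e^{-j/N})$.

The number $\theta=1-0.9/k$ satisfies $1-e^{-k\theta}>\theta>1/2$. By concavity and the bounded differences inequality, there are constants $\beta>1$ and $C$ such that, with probability $1-O(N^{-3})$, we have $Y(ks)\ge\beta s$ whenever $C\lambda\le s\le\theta N$. By 4), $s_{2t}\ge k^{2t-1}\ge C\lambda$. So the ball reaches size $\theta N$ in $O(\lambda)$ steps.

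From then on each transition finds a new state with probability at most $0.9/k$, so the expected size of a layer shrinks by a factor $0.9$ at each step. The search therefore ends in $O(\lambda)$ further steps, except with probability $O(N^{-3})$. A union bound over $x$ bounds all distances. It also shows that every closed nonempty set has at least $\theta N$ states, so $G$ is unique.

Whether a given set is closed and strongly connected depends only on the transitions leaving its states. Given such a set $G$ of size at least $\theta N$, each other transition independently misses $G$ with probability at most $0.9/k$. If more than $j$ accessible states lie outside $G$, then at least $j$ of the first $kj$ transitions searched outside $G$ miss it. This has probability $e^{-\Omega(j)}$. □

**Lemma 4.2** *Typically the following hold for all states $x,y$, where $z$ is uniform in $\Sigma^t$.*

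1. *For $i\le t$, at most $i+1$ strings of length $i$ lead from $x$ to $y$.*
2. *The set $\{xz,yz\}$ is free with probability at least $1-\lambda^{-40}$.*
3. *If $x\not\approx y$, then $xz\ne yz$ with probability at least $k^{-3}$.*
4. *If $x\not\approx y$, then $xz$ and $yz$ have different labels with probability at least $k^{-3}/4$.*

**Proof.** Assume Lemma 4.1(4).

1) The exploration from $x$ is a tree with at most one further transition. A walk from $x$ to $y$ is determined by the number of times it uses that transition.

2) Explore from $\{x,y\}$. Consider the event that a collision is used in the last $t/2$ steps of either walk, or can be used within $D$ further steps. In the latter case $xz$ or $yz$ is one of at most $2D$ forest ancestors of the tails of the collisions. By 1), the event has probability $O(t^2k^{-t/2})$.

Outside this event, freeness can fail only if one endpoint is a proper forest ancestor of the other, say $yz=xzw$ with $1\le|w|\le D$. Let $z'$ be the second half of $z$. The label of the forest path to $yz$ then ends both with $z'$ and with $z'w$. So $z'$ is a suffix of a power of $w$, which has probability at most $k^{D+1-t/2}$.

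3) Again explore from $\{x,y\}$. A *merge* is a pair of examined transitions with the same letter and the same head. Its two tails form a *dangerous pair*. Every state has at most one incoming forest transition, so each merge contains a collision and there are at most three merges. The two walks can meet only by using a merge.

Suppose first that a dangerous pair $\{p,p'\}$ consists of twins. Then $k=2$, the two collisions leave $\{p,p'\}$ with different letters, and there is no other dangerous pair. Both walks follow the forest until they first reach $\{p,p'\}$. For both to reach it, one of $p,p'$ must lie in the tree of $x$ and the other in the tree of $y$, and $z$ must begin with the labels of both forest paths. These labels are not both empty, as $x\not\approx y$. So the walks meet with probability at most $1/2$.

Otherwise, at each dangerous pair some letter keeps the walks apart. No dangerous pair $\{p,p'\}$ can be visited twice. For then the exploration from $\{p,p'\}$ would contain a transition into $p$, a transition into $p'$ and a merge, which forces three collisions. So there are at most three dangerous moments, and each is survived with probability at least $1/k$.

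4) Expose the labels last. By 3), the expected number of strings $z$ giving different labels is at least $k^{t-3}/2$. By 1), each label affects at most $2(t+1)$ strings, and each string depends on at most two labels. The bounded differences inequality gives failure probability $\exp(-\Omega(k^t/t))$ for each pair $x,y$. □

### 4.2 Free sets can be steered

Friedman, Joux, Roichman, Stern and Tillich [9] showed that a few random permutations quickly move any tuple of bounded size to any other. We need a statement of this kind for random maps and for tuples of logarithmic size.

**Lemma 4.3** *Typically, every map from a free set of at most $2r$ states into $\Omega_0$ is induced by a string of length $\lambda^{O(1)}$.*

We use Talagrand's inequality [15] in the following form. Let $\mathcal A$ and $\mathcal B$ be events in a product space. Suppose that for every point of $\mathcal B$ there is a unit vector of nonnegative coordinate weights such that every point of $\mathcal A$ differs from it in coordinates of total weight at least $s$. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-s^2/4}$.

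**Proof.** Condition on the letter $a$, assuming that it has in-degrees at most $\lambda$ and at most $\lambda$ fixed points. Fix $X=\{x_1,\dots,x_j\}$ with $j\le2r$, and targets $y_1,\dots,y_j\in\Omega_0$. Let $Y_p$ be a set of exactly $F$ preimages of $y_p$ under $a^M$.

Expose the transitions leaving the states at distance less than $D$ from $X$, and suppose that $X$ is free. The $k^D\ge\lambda^6$ tuples $(x_1z,\dots,x_jz)$ with $|z|=D$ are then pairwise disjoint. We call them *starts*. Their $b$-transitions are unexposed, and all unexposed $b$-transitions are independent and uniform.

Put $J=\lceil2r\lambda\rceil+1$. A *route* consists of a start $(x_{1,0},\dots,x_{j,0})$, blocks $s_1=b$ and $s_2,\dots,s_J\in\{b,ab\}$, and states $x_{p,i}$ for $1\le i\le J$, subject to two conditions:

- $x_{p,J}\in Y_p$ for every $p$;
- the states $x_{p,i}$ and $x_{p,i}a$ with $1\le i<J$ are all distinct and lie outside the ball of radius $D$ around $X$.

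The route *holds* if $x_{p,i-1}s_i=x_{p,i}$ for all $p$ and $i$. This prescribes $jJ$ distinct unexposed $b$-transitions. If a route holds, then $zs_1\cdots s_Ja^M$ is the required string, where $z$ leads to its start.

The second condition excludes only $\lambda^{O(1)}$ values for each $x_{p,i}$. So the number $Z$ of routes that hold has mean
$$\mu=(1-o(1))\,k^D2^{J-1}(F/N)^j=\Omega(\lambda^6).$$

Condition now on one route $P$ holding. Let $E$ be the set of states $x$ such that $P$ prescribes the $b$-transition of $x$ or of $xa$. Then $|E|=O(\lambda^4)$ and $jJ|E|/F=O(\lambda^{-7})$. Take a start and a sequence of blocks, not both equal to those of $P$, and run the $j$ tokens. Call a step *fresh* if its $b$-transition is not yet known. We realize the run by independent uniform states $\xi_{p,i}$, using $\xi_{p,i}$ as the head when step $i$ of token $p$ is fresh.

If the run forms a route, then each step is fresh or prescribed by $P$. Every token has a fresh step: its first step if the starts differ, and otherwise the first step at which the blocks differ. Its last fresh step is either step $J$, or is followed by a prescribed step and so lands in $E$. Hence, for every $p$, either $\xi_{p,J}\in Y_p$ or some $\xi_{p,i}$ lies in $E$. The run therefore forms a route with probability at most
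$$\bigl((F+J|E|)/N\bigr)^j=O\bigl((F/N)^j\bigr).$$
If the starts differ and the run also uses a transition prescribed by $P$, then some $\xi_{p,i}$ must lie in $E$. The probability of forming such a route is at most
$$j\,\frac{J|E|}{N}\Bigl(\frac{F+J|E|}{N}\Bigr)^{j-1}=O\bigl(\lambda^{-7}(F/N)^j\bigr).$$

Let $Z_2$ count the ordered pairs of holding routes, equal or not, that prescribe a common transition. Summing these estimates gives
$$\operatorname{Var}Z\le\mathbb EZ_2\le\mu\bigl(1+O(\mu k^{-D})+O(\mu\lambda^{-7})\bigr)=O(\mu^2\lambda^{-6}).$$
So the event $\mathcal B$ that $Z\ge\mu/2$ and $Z_2\le4\mathbb EZ_2$ has probability at least $1/2$.

At a point of $\mathcal B$, weight each $b$-transition by the number of holding routes that prescribe it. The squares of the weights sum to at most $jJZ_2=O(\mu^2\lambda^{-3})$. Any outcome in which no route holds differs from this point in total weight at least $Z\ge\mu/2$. Talagrand's inequality gives $\Pr[Z=0]\le\exp(-\Omega(\lambda^3))$. There are only $\exp(O(\lambda^2))$ choices of $X$ and of the targets. □

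### 4.3 A random automaton is flexible

**Lemma 4.4** *Let $C$ be a constant. Typically, $G$ is $(m,\ell)$-flexible whenever $N/3\le m\le N+\Delta$ and $\ell\le C\lambda$. The set $K$ can be chosen to contain both labels and no state with a twin, and the set $W$ of Section 3 can be chosen with total length $N^{O(1)}$. Also, some string of length $N^{O(1)}$ sends all states of $A$ to one state.*

The existence of such a *reset string* is known [6].

**Proof.** Assume the preceding lemmas. Any two states can be sent to a free set by Lemma 4.2(2), and then to one state by Lemma 4.3. Repeating this gives a reset string. The closed set $G$ contains a free singleton, so Lemma 4.3 also shows that $\Omega_0\subseteq G$.

*Condition (F1).* Remove from $\Omega_0$ the states that have twins or are not free as singletons. At least $N/(5M^4)$ states remain. By Lemma 4.1(2), each of them fails to form a free pair with only $\lambda^{O(1)}$ others. So we can greedily choose a free set $\Omega$ of $N^{1-o(1)}$ of them. Lemma 4.3 gives the first part of (F1).

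Take a prime $p$ of order $\sqrt N$ with $p^2>m$, and identify $rp$ states of $\Omega$ with $\{1,\dots,r\}\times\mathbb F_p$. The graphs of affine functions provide the sets $K_i$. Since $\Omega$ does not depend on the labels, it typically contains both. Choose an $r$-element set $K\subseteq\Omega$ containing both labels, and any $\kappa\in K$.

*Condition (F2).* Call two states *close* if some string of length $t$ sends them to the same state. We treat the $N^{O(1)}$ pairs $(u,z)$ of (F2) in turn. Let $v$ be a shortest string with $\kappa v=u$. Put $x_1=\kappa$, and choose $x_2,\dots,x_r\in\Omega$ as described below. Let $f$ map $K$ onto $\{x_1,\dots,x_r\}$ and fix $\kappa$, and put $h=fv$ and $hz$ into $\mathcal H$. The *configurations* of these strings are $Kh$ and $Khz$, and the escorts are the images of $x_2,\dots,x_r$. We require the following.

1. In each of the two configurations, no two of the $r$ tokens are close.
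2. If $z\ne\varepsilon$, then $x_rvz$ is close to no state of $Kh$.
3. For every earlier configuration, each new configuration has an escort close to none of its states.

By Lemma 4.1(2), requirements 1 and 2 exclude $\lambda^{O(1)}$ values for each successive $x_i$. So at least $(|\Omega|/2)^{r-1}$ tuples satisfy them. By the same bound, each earlier configuration makes at most $2(\lambda^{O(1)})^{r-1}$ tuples violate requirement 3. Since $r\ge\lambda$ and there are $N^{O(1)}$ earlier configurations, a choice remains.

*Condition (F3).* Let $h,h'\in\mathcal H$ with $\kappa h\not\approx\kappa h'$. By Lemma 4.2(2,3) and a union bound over pairs of tokens, there is a $z'\in\Sigma^t$ such that $\kappa hz'\ne\kappa h'z'$ and the union of $X_1=Khz'$ and $X_2=Kh'z'$ is free. By requirement 1, both sets have $r$ states. By requirements 2 and 3, one of them, say $X_1$, has an escort outside the other.

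There is therefore a bijection $X_1\to X_2$ that fixes $X_1\cap X_2$ and does not send $\kappa hz'$ to $\kappa h'z'$. Indeed, either $\kappa hz'$ lies in the intersection, or $|X_1\setminus X_2|\ge2$. Together with any bijection $X_2\to K$, this defines a map $X_1\cup X_2\to K$ that is bijective on both sets and separates the two marked states. By Lemma 4.3 it is induced by a string $w'$, and $w=z'w'$ satisfies (F3).

There are $N^{O(1)}$ strings in $W$, and each has length $\lambda^{O(1)}$. □

## 5 Detecting almost every automaton

### 5.1 The test set

Fix an automaton $A$ with the properties of Section 4, and let $\delta(w)$ be its state after reading $w$. Let $A_0$ be its minimum automaton, with $n$ states. By Lemma 4.2(4), two accessible states are identified in $A_0$ exactly when they are $\approx$-equivalent and have the same label. Call an $\approx$-class *mixed* if it contains accessible states of both labels. Call a state *ordinary* if it lies in $G$ and has no twin. Only $O(\lambda)$ accessible states are not ordinary.

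Put $m=n+\Delta$. Then $d=m-|\bar G|=O(\lambda)$, so $G$ is $(m,2d+1)$-flexible. Apply Theorem 3.1 to an accepting state $\kappa^+$ and a rejecting state $\kappa^-$ of $K$. Let $p$ be a shortest string with $\delta(p)=\kappa^+$, and let $y$ be $pe$ followed by a reset string.

For each state $v$ of $A_0$ choose a string $w_v$ leading to it. For the states represented in $G$, use $y$ followed by the paths of a spanning tree of these states. For the $O(\lambda)$ other states, use the paths of a tree rooted at the initial state. Put
$$S=\{w_vz:v\in A_0,\ |z|\le\Delta\}\cup\{z:|z|<\Delta\},\qquad S^+=S\cup S\Sigma\cup\{\varepsilon\}.$$
The strings $w_v$ form at most two trees, so they have at most $(k-1)n+2$ new one-letter extensions. Hence $|S|\le nk^\Delta+O(1)$. A string of $S^+$ that does not begin with $y$ is called a *root*. There are $O(\lambda)$ roots.

**Lemma 5.1** *There is a set of $O(\lambda^3)$ strings, called probes, which contains $pe$ and $peg$ and has the following properties.*

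1. *The probes lead to distinct ordinary states, called special states.*
2. *For all roots $w,w'$ with $\delta(w)\not\approx\delta(w')$, there are probes $wz$ and $w'z$ of which $A$ accepts exactly one.*
3. *For every root $w$ and every $x\in G$ with $x\not\approx\delta(w)$, there are $d+1$ probes $wz$ such that $xz$ and $\delta(wz)$ have different labels, and the states $xz$ are distinct, ordinary and not special.*

**Proof.** All suffixes $z$ have length $t$. By Lemma 4.2(1), a random suffix leads from a given state to another given state with probability at most $\lambda^{-99}$. Together with Lemma 4.2(4), this lets us choose the $O(\lambda^2)$ probes for property 2 greedily, keeping property 1.

For each root $w$, now draw $\lceil\lambda^2\rceil$ random suffixes $z$ and add the probes $wz$. Property 1 still holds with probability $1-o(1)$.

Fix $w$ and $x$ as in property 3. Say that a draw *produces* the endpoint of its probe, and also $xz$ if it is a draw for $w$. A draw is *bad* if it produces a state that is not ordinary, is already special, or was produced earlier. This has conditional probability $O(\lambda^{-96})$. So, except with superpolynomially small probability, there are at most $\lambda$ bad draws, and $\Omega(\lambda^2)$ draws for $w$ give different labels.

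From the latter draws, discard the bad ones and those whose state $xz$ later becomes special. At most $2\lambda$ are discarded, and more than $d$ remain. A union bound over $w$ and $x$ completes the proof. □

The test set $T$ consists of:

1. the probes;
2. the strings of $S^+$ that lead to a mixed class;
3. the strings of $S$, except that for $\Delta=0$ we omit $w_v$ when $v$ is special.

By Lemma 4.1(1), there are $O(\lambda^{\Delta+2})$ strings of the second kind. So $|T|\le nk^\Delta+O(\lambda^{\Delta+3})$. If $k\ge3$ there are no mixed classes. If also $\Delta=0$, then $T$ has exactly one string for each state of $A_0$, and $|T|=n$.

### 5.2 The test set is complete

Let $B$ be an automaton with at most $m$ states that agrees with $A$ on $T$. Let $\delta_B(w)$ be its state after reading $w$.

**Lemma 5.2** *If $w,w'\in S^+$ and $\delta_B(w)=\delta_B(w')$, then $w$ and $w'$ lead to the same state of $A_0$.*

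**Proof.** The automaton $B$ accepts $pe$ and rejects $peg$. By Theorem 3.1, the set $Q'$ of states reachable from $\delta_B(pe)$ has a covering map $\pi:Q'\to\bar G$. At most $d$ of its fibres have more than one element. We claim that
$$w\in S^+,\quad\delta_B(w)\in Q',\quad\pi(\delta_B(w))=[x]\quad\Longrightarrow\quad x\approx\delta(w). \tag{3}$$

If $w$ begins with $y$, then $\delta_B(w)\in Q'$, and (3) holds because $y$ is $pe$ followed by a reset string.

Suppose that $w$ is a root and $x\not\approx\delta(w)$. Among the $d+1$ probes of Lemma 5.1(3), choose $wz$ so that the fibre over $v=xz$ has one element. Both $wz$ and $w_v$ lead $B$ to that element. Both strings lie in $T$, because $v$ is not special, and $A$ accepts exactly one of them. This contradiction proves (3).

Now let $\delta_B(w)=\delta_B(w')$. If this state lies in $Q'$, then $\delta(w)\approx\delta(w')$ by (3). Otherwise both strings are roots, and the same follows from Lemma 5.1(2). If the common class is not mixed, the two labels agree. If it is mixed, then $w,w'\in T$, and the labels again agree. □

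**Proof of Theorem 2.2.** By Lemma 5.2, the $n$ states $\delta_B(w_v)$ are distinct. Let $V_0$ be the set of these states, and put $V_{i+1}=V_i\cup V_i\Sigma\cup\{\delta_B(\varepsilon)\}$. Since $B$ has at most $n+\Delta$ states, $V_{\Delta+1}=V_\Delta$. So $V_\Delta=\delta_B(S)$ is the set of all accessible states of $B$.

For $w\in S^+$, send $\delta_B(w)$ to the state of $A_0$ reached by $w$. By Lemma 5.2, this map is well defined and preserves the initial state and all transitions. It preserves the label of every state reached by a string of $T$.

Every accessible state of $B$ is reached by such a string. This is clear for $\Delta\ge1$. For $\Delta=0$ the map is a bijection, and each omitted $w_v$ reaches the same state as a probe. Hence $B$ and $A$ accept the same language, and $T$ is a $\Delta$-test set. Its strings have programs of polynomial size by Proposition 3.3 and Lemma 4.4.

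It remains to pass to the uniform distribution on $n$-DFA. Carayol and Nicaud [7] showed that, for a suitable $N=\Theta(n)$, the accessible part of $A$ has exactly $n$ states with probability $\Theta(n^{-1/2})$. By symmetry it is then uniform among accessible $n$-state automata, up to isomorphism. Bassino, David and Sportiello [5] showed that the fraction of these that are minimum is bounded away from zero.

So we obtain a uniform member of $n$-DFA by conditioning on an event of probability $\Omega(n^{-1/2})$. The failure probability $N^{-1+o(1)}$ becomes $n^{-1/2+o(1)}$. The lower bounds are Proposition 2.1. □

## 6 Concluding remarks

For almost every automaton, detection costs essentially one query for each place where a wrong label could be hidden. Two of these queries verify essentially the whole transition diagram. Over two letters the value $n$ need not be attained exactly. A transition from a third state into one of two twins can be redirected to the other twin, and only a string ending with that transition notices the change.

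Our result concerns the number of queries. The test strings have short descriptions but exponential length, and we do not claim that they can be found in polynomial time. It remains open whether $o(n\log n)$ strings of polynomial length suffice for almost every automaton.
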